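# A sharp lower bound for the switching rate in time-optimal control of non-resonant oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $N(T)$ of switchings on $[0,T]$ of time-optimal controls for a controllable single-input linear system with purely imaginary eigenvalues and rationally independent frequencies. Dalin, Ovseevich and Margaliot used the mean motion to bound the rate $\nu=\lim N(T)/T$ from below. We prove that every switching function of such a system satisfies $\nu\ge\pi^{-3/2}\omega$, where $\omega$ is its root-mean-square frequency. This is the best constant that does not depend on the dimension. In each dimension $n\ge4$ we express the best constant through a Khinchin constant. When the ratio of the extreme frequencies is at most $\kappa$, the mean motion bound can be too small by a factor arbitrarily close to $\kappa$. The worst-case loss of the new bound is only of order $\log\kappa$, and we find its exact asymptotics.

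## I. Introduction

Let
$$\dot x=Ax+bu,\qquad |u(t)|\le1, \tag{1}$$
be a controllable system, with $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. By the maximum principle, its time-optimal controls have the form $u=\operatorname{sgn}m$, with a switching function
$$m(t)=p^\top e^{-At}b,\qquad p\ne0. \tag{2}$$
Conversely, for any $p\neq0$ and $T>0$, the control $\operatorname{sgn}m$ steers $x_0=-\int_0^Te^{-At}b\operatorname{sgn}m(t)\,dt$ to the origin in minimal time. Indeed, a control $u$ that does this in time $T'$ satisfies $\int_0^{T'}mu=\int_0^T|m|$, so $T'\ge T$. We fix $p$ and ask how the number $N(T)$ of zeros of $m$ in $[0,T]$ grows with $T$.

If $A$ has simple, nonzero, purely imaginary eigenvalues then, omitting vanishing terms,
$$m(t)=\sum_{k=1}^d a_k\cos(\lambda_kt+\mu_k),\qquad a_k,\lambda_k>0,\quad d\le n/2. \tag{3}$$
By controllability, all amplitudes and phases occur as $p$ varies. The frequencies are called *non-resonant* if they are linearly independent over the rationals.

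Dalin, Ovseevich and Margaliot [1] showed that generically
$$N(T)\ge\frac{\Omega}{\pi}T+o(T), \tag{4}$$
where $\Omega$ is the mean motion of $z(t)=\sum_k a_ke^{i(\lambda_kt+\mu_k)}$, and suggested that equality may hold. They extended (4) to general spectra in [2], under a transversality hypothesis. As reported in [2], a similar linear bound is derived in [3] from an estimate of the $L^1$ norm of $m$.

For non-resonant frequencies, the existence of $\nu:=\lim N(T)/T$ goes back to Kac [4], who expressed it as a double integral of Bessel functions. That integral is singular and oscillatory, and its size is not apparent. We compare $\nu$ with the *root-mean-square frequency*
$$\omega:=\left(\frac{\sum_k\lambda_k^2a_k^2}{\sum_ka_k^2}\right)^{1/2}=\left(\frac{p^\top AGA^\top p}{p^\top Gp}\right)^{1/2}, \tag{5}$$
where $G:=\lim_{T\to\infty}T^{-1}\int_0^Te^{-At}bb^\top e^{-A^\top t}dt$ is the averaged controllability Gramian. By Rice's formula [5], a stationary Gaussian process with the same power spectrum has on average $\omega/\pi$ zeros per unit time. The function (3), however, can be far from Gaussian.

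For non-resonant frequencies we prove the following.

- Every switching function satisfies $\nu\ge\pi^{-3/2}\omega$. Thus $\nu$ is never below $1/\sqrt\pi\approx0.564$ times Rice's value, and this fraction is optimal (Theorem 1). Proposition 1 identifies the optimal constant in each dimension $n\geq4$.
- If $\lambda_{\max}/\lambda_{\min}\le\kappa$, then the supremum of $\pi\nu/\Omega$ is $\kappa$, whereas the supremum of $\nu/\omega$ is $(2\sqrt2/\pi^3+o(1))\log\kappa$. The new bound can be smaller than (4), but only by a bounded factor (Theorem 2).

Non-resonance is essential for the new bound: a single resonance, of arbitrarily high order, can destroy it (Example 3). We have not found these estimates for $\nu$ in the literature. The proof relies on the sharp Khinchin inequalities of Sawa [6] and König [7]. As in the proofs of such inequalities (see [8]), the case of one dominant amplitude is treated separately.

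Section II collects the tools, including three lemmas that are proved in the Appendix. Section III contains the results, and Section IV lists some open questions.

We write $\|c\|$ for the Euclidean norm, $x_+:=\max\{x,0\}$, and $1_{\mathcal E}$ for the indicator of an event $\mathcal E$. Logarithms are natural. The amplitudes of $\dot m$ are denoted by $v_k:=\lambda_ka_k$, so $\omega=\|v\|/\|a\|$.

## II. Preliminaries

### A. Averages over the torus

Let $\phi_1,\dots,\phi_d$ be independent, uniformly distributed angles. For $c\in\mathbb R^d\setminus\{0\}$, let
$$S_c:=\sum_kc_ke^{i\phi_k},\qquad R(c):=\mathbb E\log|S_c|.$$
Thus $R$ is the logarithmic Mahler measure of a linear form. The law of $S_c$ is rotation invariant, so $\mathbb E|\operatorname{Im}S_c|=\frac2\pi\mathbb E|S_c|$. Jensen's formula in the variable $\phi_k$ gives
$$R(c)=\mathbb E\log\max\{|c_k|,\,|S_c-c_ke^{i\phi_k}|\}. \tag{6}$$
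Hence $R$ is nondecreasing in every $|c_k|$, and $R(c)\ge\log\max_k|c_k|$, with equality if $d\le2$.

We use two known inequalities, valid for all $d$ and $c$:
$$\mathbb E|S_c|\ge\frac{\sqrt\pi}{2}\|c\|,\qquad R(c)\ge\log\frac{\|c\|}{\sqrt2}. \tag{7}$$
The first is due to Sawa [6]. The second is due to König [7]; a gap in its proof is repaired in [8, Section 3].

If $\|c\|=1$ and $s_j:=\sum_kc_k^{2j}$, then expanding the powers gives
$$\mathbb E|S_c|^2=1,\qquad\mathbb E|S_c|^4=2-s_2,\qquad\mathbb E|S_c|^6=6-9s_2+4s_3. \tag{8}$$
These moments yield estimates in the direction opposite to (7).

**Lemma 1.** *Let $\|c\|=1$ and $\alpha:=\max_kc_k^2$.*

*(a) If $\alpha\le2/3$ then $2R(c)\le-0.27$.*

*(b) For every $\alpha$, we have $\mathbb E|S_c|\le\big(21+2(2\alpha-1)_+\big)/(10\sqrt5)$.*

### B. Bessel functions

For the standard facts used here, see [9]. Independence gives $\mathbb EJ_0(\rho|S_c|)=\prod_kJ_0(c_k\rho)$. Since $\int_0^\infty(1-J_0(x))x^{-2}dx=1$,
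$$\mathbb E|S_c|=\int_0^\infty\Big(1-\prod_kJ_0(c_k\rho)\Big)\frac{d\rho}{\rho^2}. \tag{9}$$

We have $|J_0(x)|\le(1+x^2)^{-1/4}$. For $x\ge1$ this follows from $J_0(x)^2\le2/(\pi x)$. For $0\le x\le1$ it follows from $0<J_0(x)\le1-x^2/4+x^4/64\le e^{-x^2/4}$. By concavity of the logarithm, for any $\alpha\ge\max_kc_k^2$,
$$\prod_k|J_0(c_k\rho)|\le\prod_k(1+c_k^2\rho^2)^{-1/4}\le(1+\alpha\rho^2)^{-\|c\|^2/(4\alpha)}. \tag{10}$$

Put $r=|S_c|$ in $(\varepsilon^2+r^2)^{-1/2}=\int_0^\infty e^{-\varepsilon\rho}J_0(r\rho)\,d\rho$, take expectations, and let $\varepsilon\to0$. This gives
$$\mathbb E|S_c|^{-1}\le\int_0^\infty\prod_k|J_0(c_k\rho)|\,d\rho, \tag{11}$$
which is finite when $c$ has at least three nonzero entries. For such $c$ we also use the Bohl–Weyl–Wintner formula (see [1]):
$$\mathbb P(|S_c|<r)=r\int_0^\infty J_1(r\rho)\prod_kJ_0(c_k\rho)\,d\rho. \tag{12}$$

### C. The mean motion

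For $c$ with positive entries, let $V_k(c):=\mathbb P(|S_c-c_ke^{i\phi_k}|<c_k)$. In the exceptional case $d=2$, $c_1=c_2$, we set $V_1=V_2=1/2$. Weyl [10] showed that $\sum_kV_k=1$, and that for non-resonant frequencies and nonvanishing $z$ the limit of $\arg z(T)/T$ is
$$\Omega=\sum_k\lambda_kV_k(a). \tag{13}$$
We take (13) as the definition of $\Omega$.

For $d\ge3$, the function $|S_c-c_ke^{i\phi_k}|^2$ is a nonconstant trigonometric polynomial, so its law has no atoms. Thus $V_k$ is continuous, and (6) shows that $R$ is $C^1$ on $(0,\infty)^d$, with
$$\frac{\partial R}{\partial c_k}=\frac{V_k(c)}{c_k}. \tag{14}$$
This link between mean motions and logarithmic means is classical [11]. We need bounds on (14) that do not depend on $d$.

**Lemma 2.** *Let $d\ge3$, $c\in(0,\infty)^d$ and $\|c\|=1$.*

*(a) $\sum_kV_k(c)^2/c_k^2\le6$.*

*(b) For every $\varepsilon>0$ there is $\delta\in(0,1)$, depending only on $\varepsilon$, such that every index set $I$ with $\sum_{k\in I}c_k^2\le\delta$ satisfies $\sum_{k\in I}V_k(c)^2/c_k^2\le(\sqrt2/\pi+\varepsilon)^2$.*

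### D. Two formulas for the switching rate

The next lemma puts Kac's result [4] in the forms that we need. Define
$$X:=\sum_{k\ge2}a_k\cos\phi_k,\qquad Y:=\sum_{k\ge2}v_k\sin\phi_k,$$
and, for $\theta\ge0$,
$$a_k(\theta):=\sqrt{a_k^2+\theta^2v_k^2},\qquad h(\theta):=R(a(\theta))-R(a).$$

**Lemma 3.** *Suppose that the frequencies in (3) are non-resonant. Then $\nu=\lim N(T)/T$ exists for all phases $\mu_k$, and is unchanged if only sign changes are counted. For any labeling of the terms,*
$$\nu=\frac1\pi\,\mathbb E\left[1_{\{|X|<a_1\}}\max\Big\{\lambda_1,\frac{|Y|}{\sqrt{a_1^2-X^2}}\Big\}\right], \tag{15}$$
*and*
$$\nu=\frac2{\pi^2}\int_0^\infty\frac{h(\theta)}{\theta^2}\,d\theta. \tag{16}$$
*Moreover, $\pi\nu\le\lambda_{\max}$ and*
$$\pi\nu\le\|v\|\,\mathbb E|S_a|^{-1}. \tag{17}$$

## III. Main results

**Assumption 1.** The pair $(A,b)$ is controllable, $n$ is even, and the eigenvalues of $A$ are $\pm i\lambda_1,\dots,\pm i\lambda_{n/2}$, where the $\lambda_k$ are positive and non-resonant.

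**Theorem 1.** *Suppose that Assumption 1 holds. Then for every $p\ne0$ we have $N(T)=\nu T+o(T)$, with*
$$\nu\ \ge\ \frac{2}{\pi^2\|a\|}\int_0^\infty\Big(1-\prod_kJ_0(\lambda_ka_k\rho)\Big)\frac{d\rho}{\rho^2}\ \ge\ \frac{\omega}{\pi^{3/2}}. \tag{18}$$
*The constant $2/\pi^2$ in the first bound cannot be increased for any even $n\ge4$. The constant $\pi^{-3/2}$ is the largest $c$ such that $\nu\ge c\,\omega$ holds for all these systems, in all dimensions.*

*Proof.* By (9), the middle term is $2\mathbb E|S_v|/(\pi^2\|a\|)$, so the second inequality follows from (7). Optimality is shown in Example 1 below. To prove the first inequality, label the terms so that $a_1$ is the largest amplitude.

*Case 1: $a_1^2\ge\frac23\|a\|^2$, or $d\le2$.* Scale $p$ so that $a_1=1$. Let $s:=\sum_{k\ge2}a_k^2$ and $Z:=\max\{v_1,|Y|\}$. By (15),
$$\pi\nu\ge\mathbb EZ-\mathbb E\big[Z\,1_{\{|X|\ge1\}}\big].$$

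Given all the $\cos\phi_k$, the signs $\epsilon_k$ of the $\sin\phi_k$ are independent and symmetric. So the conditional expectation of $Z$ is $F(|\sin\phi_2|,\dots,|\sin\phi_d|)$, where
$$F(y_2,\dots,y_d):=\mathbb E_\epsilon\max\Big\{v_1,\Big|\sum_{k\ge2}\epsilon_kv_ky_k\Big|\Big\}.$$
The function $F$ is convex and even in each variable, so $F\le F(1,\dots,1)$ on the unit cube. Jensen's inequality gives
$$\mathbb EZ\ge F(\tfrac2\pi,\dots,\tfrac2\pi)\ge\tfrac2\pi F(1,\dots,1).$$
Since $X$ depends only on the cosines, we obtain
$$\pi\nu\ge\Big(1-\frac\pi2\,\mathbb P(|X|\ge1)\Big)\mathbb EZ. \tag{19}$$

We claim that the factor in (19) is at least $(1+s)^{-1/2}=1/\|a\|$. If $d\le2$, the probability is zero and the claim is clear. Otherwise $s\le1/2$. Let $y:=|\sum_{k\ge2}a_ke^{i\phi_k}|^2$. Then $X$ has the law of $\sqrt y\cos\psi$, where $\psi$ is an independent uniform angle. The maximum of $\sqrt{y-1}/y^2$ on $[1,\infty)$ is $3\sqrt3/16<1/3$, and $\mathbb Ey^2\le2s^2$ by (8). Therefore
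$$\frac\pi2\,\mathbb P(|X|\ge1)=\mathbb E\arctan\sqrt{(y-1)_+}\le\frac13\mathbb Ey^2\le\frac23s^2\le\frac s3.$$
The inequality $(1+s)^{-1/2}\le1-s/3$ holds at $s=0$ and at $s=1/2$, and hence on $[0,1/2]$ by convexity. This proves the claim, so
$$\pi\nu\ge\frac{\mathbb E\max\{v_1,|Y|\}}{\|a\|}. \tag{20}$$

Averaging over the sign of $\sin\phi_1$ gives
$$\frac2\pi\mathbb E|S_v|=\mathbb E|v_1\sin\phi_1+Y|=\mathbb E\max\{v_1|\sin\phi_1|,|Y|\}\le\mathbb E\max\{v_1,|Y|\}.$$
Together with (20), this settles Case 1.

*Case 2: $a_1^2<\frac23\|a\|^2$ and $d\ge3$.* Rescale $p$ and time so that $\|a\|=\|v\|=1$. By (16), we must show that $\int_0^\infty h(\theta)\theta^{-2}d\theta\ge\mathbb E|S_v|$. Let
$$\beta:=\max_kv_k^2,\qquad\tau:=\sqrt{(2\beta-1)_+}\in[0,1],\qquad\theta_0:=\tan(\pi/5)<1.$$
We have $(1+\theta_0^2)/2=3-\sqrt5$, whose logarithm is $-0.2692\ldots$. So Lemma 1(a) gives
$$2R(a)\le\log\frac{1+\theta_0^2}2.$$
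On the other hand, $\|a(\theta)\|^2=1+\theta^2$ and $a_k(\theta)\ge\max\{a_k,\theta v_k\}$. By (6) and (7),
$$2R(a(\theta))\ge\max\Big\{2R(a),\ \log\frac{1+\theta^2}2,\ \log(\beta\theta^2)\Big\}.$$
Consequently,
$$h(\theta)\ge g(\theta):=\frac12\log\frac{\max\{1+\theta_0^2,\ 1+\theta^2,\ (1+\tau^2)\theta^2\}}{1+\theta_0^2}.$$

The three entries of this maximum are the largest on $[0,\theta_0]$, $[\theta_0,1/\tau]$ and $[1/\tau,\infty)$, respectively. The last interval is empty if $\tau=0$. Integration by parts gives
$$\int_0^\infty\frac{g(\theta)}{\theta^2}d\theta=\int_{\theta_0}^{1/\tau}\frac{d\theta}{1+\theta^2}+\int_{1/\tau}^\infty\frac{d\theta}{\theta^2}=\frac{3\pi}{10}+\tau-\arctan\tau.$$
Also,
$$\tau-\arctan\tau=\tau^3\int_0^1\frac{x^2\,dx}{1+\tau^2x^2}\ge\Big(1-\frac\pi4\Big)\tau^3\ge\frac{\tau^3}5.$$
Hence
$$\frac{\pi^2}2\,\nu\ge\frac{3\pi}{10}+\frac{\tau^3}5>0.9424+0.2\,\tau^3. \tag{21}$$

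By Lemma 1(b), $\mathbb E|S_v|\le0.9392+0.09\,\tau^2$. The maximum of $0.09\,\tau^2-0.2\,\tau^3$ on $[0,1]$ is $0.0027$, attained at $\tau=0.3$. Since $0.9392+0.0027<0.9424$, the right-hand side of (21) exceeds $\mathbb E|S_v|$. ∎

The bound is approached when one large slow oscillation carries small fast ones.

**Example 1.** Fix an even $n\ge4$ and a unit vector $c\in[0,\infty)^{n/2-1}$. For small $\varepsilon>0$, take the amplitudes $a=(1,\varepsilon c)$ and non-resonant frequencies with
$$\lambda_1\in[1,2],\qquad\lambda_k\in[\varepsilon^{-2},\varepsilon^{-2}+1]\quad(k\ge2).$$
These data are realized by the controllable system $\ddot\xi_k+\lambda_k^2\xi_k=u$, $k=1,\dots,n/2$.

As $\varepsilon\to0$, we have $\|a\|\to1$, $\varepsilon v\to(0,c)$, and $X\to0$ uniformly. By (15),
$$\varepsilon\nu\to\frac1\pi\mathbb E|\operatorname{Im}S_c|=\frac2{\pi^2}\mathbb E|S_c|.$$
So the ratio of the first two terms in (18) tends to one. Since $\varepsilon\omega\to1$,
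$$\frac\nu\omega\to\frac2{\pi^2}\mathbb E|S_c|. \tag{22}$$
Now give $c$ equal entries and let $n\to\infty$. The central limit theorem and the bound $\mathbb E|S_c|^2=1$ give $\mathbb E|S_c|\to\sqrt\pi/2$. The right-hand side of (22) then tends to $\pi^{-3/2}$. This proves both optimality statements in Theorem 1.

Here $\Omega=\lambda_1\le2$ for small $\varepsilon$, while $\nu\to\infty$. In particular, equality in (4) fails in general.

**Example 2.** Let $d=2$ and $a_1>a_2$, so that $\Omega=\lambda_1$. Integrating the second entry of the maximum in (15) gives
$$0\le\nu-\frac{2\lambda_2}{\pi^2}\arcsin\frac{a_2}{a_1}\le\frac{\lambda_1}\pi. \tag{23}$$
For $m(t)=\cos t+0.1\cos(1000\sqrt2\,t)$ this yields $28.7<\nu<29.1$. The mean motion bound is $1/\pi<0.32$. The first bound in (18) exceeds $28.5$, because $\mathbb E|S_v|\ge v_2$.

In a fixed dimension the constant $\pi^{-3/2}$ can be replaced by the optimal one. Let
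$$K_j:=\min\{\mathbb E|S_c|:\ c\in\mathbb R^j,\ \|c\|=1\}$$
be the best Khinchin constant for $j$ terms. The sequence $K_j$ is nonincreasing, and $K_1=1$. For two terms, $\mathbb E|S_c|=\mathbb E\sqrt{1+2c_1c_2\cos\phi_1}$ is even and concave in $c_1c_2$, so $K_2=2\sqrt2/\pi$.

**Proposition 1.** *Fix an even $n\ge4$. The infimum of $\nu/\omega$ over all $n$-dimensional systems satisfying Assumption 1, and all $p\ne0$, is $2K_{n/2-1}/\pi^2$. In particular, it is $2/\pi^2$ for $n=4$ and $4\sqrt2/\pi^3$ for $n=6$.*

*Proof.* The infimum is at most this value by (22). For the reverse inequality we return to the two cases above.

In Case 2 we have $n\ge6$, and (21) gives $\frac{\pi^2}2\nu/\omega>0.94>K_2\ge K_{n/2-1}$.

In Case 1, let $r:=|\sum_{k\ge2}v_ke^{i\phi_k}|$. Then $Y$ has the law of $r\sin\psi$, with $\psi$ an independent uniform angle. Thus
$$\mathbb E\max\{v_1,|Y|\}\ge\mathbb E\max\{v_1|\cos\psi|,r|\sin\psi|\}=\mathbb E|v_1\cos\psi+r\sin\psi|=\frac2\pi\mathbb E\sqrt{v_1^2+r^2}.$$
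By Jensen's inequality and $K_{n/2-1}\le1$,
$$\mathbb E\sqrt{v_1^2+r^2}\ge\sqrt{v_1^2+(\mathbb Er)^2}\ge K_{n/2-1}\|v\|.$$
Now apply (20). ∎

The next result compares the two lower bounds with each other and with the true rate.

**Theorem 2.** *Suppose that Assumption 1 holds and that $p\ne0$.*

*(a) $\Omega\le\sqrt6\,\omega$. Thus $\Omega/\pi$ is at most $\sqrt{6\pi}$ times the bound $\pi^{-3/2}\omega$.*

*(b) If $\max_ka_k^2\le\|a\|^2/4$, then $\pi^{-3/2}\omega\le\nu\le\omega$.*

*(c) For $\kappa>1$, let $\sup_\kappa$ denote the supremum over all $p\ne0$ and all such systems, of any dimension, with $\lambda_{\max}/\lambda_{\min}\le\kappa$. Then $\sup_\kappa\pi\nu/\Omega=\kappa$, while*
$$\sup\nolimits_\kappa\frac\nu\omega=\Big(\frac{2\sqrt2}{\pi^3}+o(1)\Big)\log\kappa\qquad\text{as }\kappa\to\infty. \tag{24}$$

*Proof.* For the upper bounds we normalize $\|a\|=\|v\|=1$, so that $\omega=1$.

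Suppose first that $d\le2$. A largest amplitude $a_j$ is at least $1/\sqrt2$, so $\lambda_j=v_j/a_j\le\sqrt2$. Only largest amplitudes have nonzero weight in (13), so $\Omega\le\sqrt2$. Also $\max_ka_k(\theta)^2\le a_j^2+\theta^2$, so $h(\theta)\le\frac12\log(1+2\theta^2)$, and (16) gives $\pi\nu\le\sqrt2$. We may therefore assume $d\ge3$ in (a) and in the upper bound of (24).

(a) Write $\Omega=\sum_kv_k\,V_k(a)/a_k$, and apply the Cauchy–Schwarz inequality and Lemma 2(a).

(b) By (17), (11), and (10) with $\alpha=1/4$, we have $\pi\nu\le\int_0^\infty(1+\rho^2/4)^{-1}d\rho=\pi$. The lower bound is Theorem 1.

(c) Since $\pi\nu\le\lambda_{\max}$ and $\Omega\ge\lambda_{\min}$, we have $\pi\nu/\Omega\le\kappa$. To approach $\kappa$, let $a_2\uparrow a_1$ in (23), and let $\lambda_2/\lambda_1\uparrow\kappa$ through irrational values.

We next prove the upper bound in (24). As $\lambda_{\min}\le\omega=1$, all the frequencies are at most $\kappa$. By (14),
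$$h'(\theta)=\sum_k\frac{V_k(a(\theta))}{a_k(\theta)}\,v_kq_k,\qquad q_k:=\frac{\theta v_k}{a_k(\theta)}\le\min\{\kappa\theta,1\}.$$
The $V_k$ are scale invariant and $\|a(\theta)\|^2=1+\theta^2$. So Lemma 2(a) gives
$$0\le h'(\theta)\le\frac{\sqrt6\,\min\{\kappa\theta,1\}}{\sqrt{1+\theta^2}}. \tag{25}$$
We may therefore integrate (16) by parts to get $\nu=\frac2{\pi^2}\int_0^\infty h'(\theta)\theta^{-1}d\theta$.

Fix $\varepsilon\in(0,1)$, take $\delta$ from Lemma 2(b), and let $\theta_1:=\varepsilon\sqrt\delta$. For $\theta\le\theta_1$, the set $I:=\{k:q_k>\varepsilon\}$ satisfies $\sum_{k\in I}a_k(\theta)^2\le\theta^2/\varepsilon^2\le\delta$. Apply Lemma 2 to $a(\theta)/\|a(\theta)\|$, using part (b) on $I$ and part (a) on its complement. This gives
$$h'(\theta)\le\sqrt2/\pi+\varepsilon+\sqrt6\,\varepsilon\qquad(\theta\le\theta_1).$$
Use this estimate on $[1/\kappa,\theta_1]$ and (25) elsewhere. We obtain
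$$\nu\le\frac2{\pi^2}\Big(\frac{\sqrt2}\pi+4\varepsilon\Big)\log\kappa+C_\varepsilon,$$
where $C_\varepsilon$ depends only on $\varepsilon$.

For the lower bound in (24), take $a=(1,1,\varepsilon)$ with $\varepsilon:=(\log\kappa)/\kappa$. Choose non-resonant frequencies $\lambda_1,\lambda_2\in[1,2]$ and $\lambda_3\in[\kappa-1,\kappa]$. Then $\omega=(1+o(1))\varepsilon\kappa/\sqrt2$. Formula (15), with the third term in the role of the first, gives
$$\pi\nu\ge\lambda_3\,\mathbb P(|\cos\phi_1+\cos\phi_2|<\varepsilon).$$
By the sum-to-product identity, $|\cos\phi_1+\cos\phi_2|$ has the law of $2\sin\psi_1\sin\psi_2$, with $\psi_1,\psi_2$ independent and uniform on $[0,\pi/2]$. The probability is therefore at least
$$\frac4{\pi^2}\operatorname{area}\{\psi\in[0,1]^2:\psi_1\psi_2<\varepsilon/2\}\ge\frac{2\varepsilon}{\pi^2}\log\frac2\varepsilon.$$
Hence $\nu/\omega\ge(2\sqrt2/\pi^3-o(1))\log\kappa$. ∎

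It is not enough in Theorem 1 to exclude resonances of low order.

**Example 3.** Fix an integer $\ell\ge1$ and an irrational $\Lambda>\ell+1$. Let
$$m(t)=\sin t+\frac1{2\ell}\sin(\ell t)\cos(\Lambda t).$$
This is a switching function of three oscillators, with frequencies $1,\Lambda-\ell,\Lambda+\ell$ and amplitudes $1,\frac1{4\ell},\frac1{4\ell}$. Every integer relation between the frequencies is a multiple of $\lambda_3-\lambda_2-2\ell\lambda_1=0$.

Since $|\sin\ell t|\le\ell|\sin t|$, the zeros of $m$ are exactly those of $\sin t$. Thus $\nu=1/\pi$, although $\omega\to\infty$ as $\Lambda\to\infty$. These frequencies satisfy the almost non-resonance condition of [1], which only forbids relations whose coefficients sum to zero. That condition therefore does not suffice for Theorem 1.

On the other hand, the spectrum need not be purely imaginary. As in [2], one can factor out the dominant growth of $m$.

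**Proposition 2.** *Let $A$ have an arbitrary spectrum, and suppose that $m(t)=t^je^{\sigma t}(Q(t)+o(1))$ as $t\to\infty$, where $Q$ is a nonzero sum of the form (3) with non-resonant frequencies. Then $\liminf N(T)/T$ is at least the rate $\nu$ of $Q$. In particular, it obeys the bounds (18) computed for $Q$.*

No transversality hypothesis is needed here. The proof follows that of Lemma 3 in the Appendix.

## IV. Discussion

The mean motion counts net turns of $z$, so it ignores a small fast mode when another mode dominates. Such a mode can still cause most of the switchings. The root-mean-square frequency detects it. For non-resonant systems it gives a lower bound with the optimal constant $\pi^{-3/2}$, and it determines $\nu$ up to a factor that is logarithmic in the spread of the frequencies. Neither bound implies the other, so one should use the larger of the two.

Several questions remain. The constant $\sqrt6$ in Theorem 2(a) is not claimed to be optimal; two nearly equal amplitudes show that it cannot be less than $\sqrt2$. Also, our results concern a fixed $p$ and $T\to\infty$. Example 3 indicates that a version for finite $T$ must take near-resonances into account.

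## Appendix: proofs of the auxiliary results

### A. Proof of Lemma 1

(a) Suppose first that $1/4\le\alpha\le2/3$, with $c_1^2=\alpha$. Let $y:=|S_c-c_1e^{i\phi_1}|^2/\alpha$ and $s:=\mathbb Ey=(1-\alpha)/\alpha\in[1/2,3]$. We have $(\log y)_+\le\min\{y/e,\,y^2/(2e)\}$ and $\mathbb Ey^2\le2s^2$. So (6) gives
$$2R(c)=\log\alpha+\mathbb E(\log y)_+\le-\log(1+s)+\frac{\min\{s,s^2\}}e.$$
The right-hand side is convex on $[1/2,1]$ and on $[1,3]$. Its values at $s=1/2,1,3$ are below $-0.31$, $-0.32$, $-0.28$, respectively. This proves (a) in this range.

Now suppose that $\alpha\le1/4$, and let $y:=|S_c|^2$. The cubic that agrees with $\log y$ to first order at $y=0.6$ and at $y=3$ is
$$P(y)=\log0.6+\tfrac53(y-0.6)-\gamma_2(y-0.6)^2+\gamma_3(y-0.6)^2(y-3),$$
where
$$\gamma_2=\frac{25(4-\log5)}{144}=0.41502\ldots,\qquad\gamma_3=\frac{25(12-5\log5)}{864}=0.11437\ldots.$$
The fourth derivative of the logarithm is negative, so the Hermite remainder formula gives $\log y\le P(y)$ for all $y>0$. By (8) and $s_3\le s_2/4$,
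$$\mathbb E(y-0.6)^2=1.16-s_2,$$
$$\mathbb E\big[(y-0.6)^2(y-3)\big]=0.48-4.8s_2+4s_3\le0.48-3.8s_2.$$
Since $\gamma_2<3.8\gamma_3$, we conclude that
$$2R(c)\le\log0.6+\tfrac23-1.16\gamma_2+0.48\gamma_3=-0.2706\ldots.$$

(b) For $r\ge0$,
$$r^6-7r^4+23r^2-10\sqrt5\,r+6=(r^2-\sqrt5\,r+1)^2(r^2+2\sqrt5\,r+6)\ge0.$$
Put $r=|S_c|$ and use (8), $s_3\le\alpha s_2$ and $s_2\le1$. This gives
$$10\sqrt5\,\mathbb E|S_c|\le21-2s_2+4s_3\le21+2(2\alpha-1)_+.\qquad∎$$

### B. Proof of Lemma 2

Let $I$ be a nonempty proper set of indices. Put
$$B:=\sum_{k\in I}c_ke^{i\phi_k},\qquad C:=S_c-B,\qquad W(r):=\mathbb P(|C|<r).$$
By (11), $1/S_c$ is integrable. For $|\zeta|\ne|\zeta'|$, the average of $1/(\zeta+\zeta'e^{i\psi})$ over $\psi$ is $1/\zeta$ if $|\zeta'|<|\zeta|$, and zero otherwise. We compute $\mathbb E[e^{i\phi_k}/S_c]$ in two ways: by averaging over $\phi_k$, and by averaging over rotations of $C$. For $k\in I$ this gives
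$$\frac{V_k(c)}{c_k}=\mathbb E\frac{e^{i\phi_k}}{S_c}=\mathbb E\Big[e^{i\phi_k}\frac{W(|B|)}B\Big].$$
The functions $e^{i\phi_k}$ are orthonormal, so Bessel's inequality yields
$$\sum_{k\in I}\frac{V_k(c)^2}{c_k^2}\le\mathbb E\Big(\frac{W(|B|)}{|B|}\Big)^2. \tag{26}$$

(a) Let $\alpha=c_1^2$ be the largest of the $c_k^2$, and take $I=\{2,\dots,d\}$. Then $W(r)=1_{\{r>c_1\}}$, so the right-hand side of (26) is at most $(1-V_1)/\alpha$. Hence
$$\sum_k\frac{V_k^2}{c_k^2}\le\frac{V_1^2+1-V_1}\alpha\le\frac1\alpha,$$
which suffices if $\alpha\ge1/6$.

If $\alpha<1/6$, then (12), (10) and $|J_1(x)|\le x/2$ give
$$V_k\le\frac{c_k^2}2\int_0^\infty\rho\,(1+\alpha\rho^2)^{-(1-\alpha)/(4\alpha)}d\rho=\frac{c_k^2}{1-5\alpha}\le6c_k^2.$$
So $\sum_kV_k^2/c_k^2\le6\sum_kV_k=6$.

(b) We first show that
$$\limsup_{r\to0}\ \sup_{\|w\|=1}\frac{\mathbb P(|S_w|<r)}r\le\frac{\sqrt2}\pi, \tag{27}$$
where $w$ ranges over vectors of all lengths. Fix $\alpha_0\in(0,1/2)$.

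Suppose that some $w_k^2\ge\alpha_0$, and condition on the other angles. A circle of radius $|w_k|$ meets a disc of radius $r<\sqrt{\alpha_0}$ in a minor arc whose chord is at most $2r$. So $\mathbb P(|S_w|<r)\le\frac1\pi\arcsin(r/\sqrt{\alpha_0})$.

If all $w_k^2<\alpha_0$, then (12) and (10) give
$$\frac{\mathbb P(|S_w|<r)}r\le\int_0^\infty|J_1(r\rho)|\,(1+\alpha_0\rho^2)^{-1/(4\alpha_0)}d\rho.$$
Since $\alpha_0<1/2$, this tends to zero with $r$ by dominated convergence. Thus the left-hand side of (27) is at most $1/(\pi\sqrt{\alpha_0})$, and we let $\alpha_0\to1/2$.

Choose $r_0>0$ such that the supremum in (27) is at most $\sqrt2/\pi+\varepsilon/2$ for $r\le2r_0$. Suppose that $\mathbb E|B|^2\le\delta\le1/2$, so $\mathbb E|C|^2\ge1-\delta$. Split the expectation in (26) at $|B|=r_0$ and use Chebyshev's inequality. The expectation is then at most
$$\frac{(\sqrt2/\pi+\varepsilon/2)^2}{1-\delta}+\frac\delta{r_0^4}.$$
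This is below $(\sqrt2/\pi+\varepsilon)^2$ when $\delta$ is small enough in terms of $\varepsilon$. ∎

### C. Proof of Lemma 3

For $\phi$ in the torus, let $m_\phi(t):=\sum_ka_k\cos(\lambda_kt+\phi_k)$, and let $\eta(\phi)$ be the number of its zeros in $[0,1]$. These functions form a compact family of nonzero entire functions, so $\eta$ is bounded by Hurwitz's theorem. Let $\mathcal B$ be the closed set of those $\phi$ for which $m_\phi$ has a multiple zero in $[0,1]$ or vanishes at an endpoint. Outside $\mathcal B$, the function $\eta$ is locally constant and counts sign changes.

*Existence of $\nu$ and proof of (15).* Fix $\phi_2,\dots,\phi_d$, and let $X(t):=\sum_{k\ge2}a_k\cos(\lambda_kt+\phi_k)$. The equation $|X(t)|=a_1$ has finitely many solutions in $[0,1]$. These points and the endpoints are zeros of $m_\phi$ for only finitely many values of $\phi_1$. Every other zero satisfies $|X(t)|<a_1$ and
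$$\phi_1\equiv f_\pm(t):=\pm\arccos(-X(t)/a_1)-\lambda_1t\pmod{2\pi}.$$
Such a zero is multiple exactly when it is a critical point of the corresponding $f_\pm$. By the theorems of Sard and Fubini, $\mathcal B$ has measure zero.

By the area formula, the average of $\eta$ over $\phi_1$ is
$$\frac1{2\pi}\int_0^11_{\{|X|<a_1\}}\big(|\dot f_+|+|\dot f_-|\big)dt=\frac1\pi\int_0^11_{\{|X|<a_1\}}\max\Big\{\lambda_1,\frac{|\dot X|}{\sqrt{a_1^2-X^2}}\Big\}dt.$$
Averaging over the other angles shows that $\mathbb E\eta$ is the right-hand side of (15).

Since $\eta$ is Riemann integrable, the Kronecker–Weyl theorem gives, for every $\mu$,
$$N(T)=\int_0^T\eta(\mu+s\lambda)\,ds+O(1)=T\,\mathbb E\eta+o(T).$$
The same argument applies to the number of sign changes.

*Proof of (16).* If $d=2$ and $a_1=a_2$, label the terms so that $\lambda_1>\lambda_2$. Then (15) gives $\nu=\lambda_1/\pi$. Also $h(\theta)=\frac12\log(1+\theta^2\lambda_1^2)$, so (16) holds.

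In all other cases $\mathbb E|S_a|^{-1}<\infty$, either by (11) or because $S_a$ has no zeros. Let $z_\phi(t):=\sum_ka_ke^{i(\lambda_kt+\phi_k)}$. For almost every $\phi$ we have $\int_0^1|z_\phi|^{-1}dt<\infty$, so $z_\phi$ has no zeros in $[0,1]$. Let $\Phi$ be its continuous argument.

After adding a common angle $\psi$ to all the $\phi_k$, the zeros of $m_\phi$ are the solutions of $\Phi(t)+\psi\equiv\pi/2\pmod\pi$. Their mean number over $\psi$ is $\frac1\pi\int_0^1|\dot\Phi|\,dt$. Since $\dot\Phi(t)$ is the value of $\operatorname{Re}(S_v/S_a)$ at $\phi+t\lambda$,
$$\pi\nu=\mathbb E|\operatorname{Re}(S_v/S_a)|. \tag{28}$$

For every $w\in\mathbb C$,
$$\int_0^\infty\log|1+\theta^2w^2|\,\frac{d\theta}{\theta^2}=\pi|\operatorname{Re}w|. \tag{29}$$
Indeed, $\int_0^\infty\log(1+\theta^2w^2)\theta^{-2}d\theta=\pi w$ for $w>0$ by integration by parts, and for $\operatorname{Re}w>0$ by analytic continuation. Both sides of (29) are even in $w$. The bounds
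$$\big|1-\theta^2|w|^2\big|\le|1+\theta^2w^2|\le1+\theta^2|w|^2$$
give the case $\operatorname{Re}w=0$ by dominated convergence. They also show that the integral of the absolute value of the integrand is $O(|w|)$.

We may thus put $w=S_v/S_a$ in (29) and apply Fubini's theorem. We have
$$1+\theta^2w^2=\frac{(S_a+i\theta S_v)(S_a-i\theta S_v)}{S_a^2},$$
and each factor in the numerator has the law of $S_{a(\theta)}$. Hence $\mathbb E\log|1+\theta^2w^2|=2h(\theta)$, and (28) becomes (16).

*The upper bounds.* Monotonicity of $R$ gives $h(\theta)\le\frac12\log(1+\theta^2\lambda_{\max}^2)$, so $\pi\nu\le\lambda_{\max}$.

For (17) we may assume that $\mathbb E|S_a|^{-1}<\infty$. The preceding computation shows that the right-hand side of (28) does not change when each $v_k$ is replaced by $\epsilon_kv_k$, with $\epsilon_k=\pm1$. By the Cauchy–Schwarz inequality, the average of $|\sum_k\epsilon_kv_ke^{i\phi_k}|$ over all signs is at most $\|v\|$. Averaging (28) over the signs gives (17). ∎

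### D. Proof of Proposition 2

Apply the notation of the last proof to $Q$. For $\delta>0$, let $\eta_\delta(\phi)$ be the largest $r$ for which there are points $0<t_0<\dots<t_r<1$ where $Q_\phi$ alternates in sign and exceeds $\delta$ in absolute value. Put $\eta_\delta(\phi)=0$ if there are no such points. The function $\eta_\delta$ is bounded and lower semicontinuous, and it increases to $\eta$ outside $\mathcal B$ as $\delta\downarrow0$.

For all large $s$, the function $m$ has at least $\eta_\delta(\mu+s\lambda)$ sign changes in $[s,s+1]$. Equidistribution and lower semicontinuity give
$$\liminf_{T\to\infty}\frac{N(T)}T\ge\liminf_{T\to\infty}\frac1T\int_0^T\eta_\delta(\mu+s\lambda)\,ds\ge\mathbb E\eta_\delta.$$
By monotone convergence, $\mathbb E\eta_\delta\to\mathbb E\eta=\nu$ as $\delta\downarrow0$. ∎
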